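# THE COMPLEXITY OF EXACT COMPLETE POSITIVITY DETECTION AND DECOMPOSITION FOR SPARSE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix is completely positive if it is a sum of matrices $bb^{\mathsf T}$ with nonnegative vectors $b$. Dickinson and Dür showed how to decide this property, and find a minimal decomposition, in linear time when the underlying graph is acyclic or circular. We study how far tractability extends for exact computation with rational matrices. If the graph has maximum degree three, or if no two of its triangles share an edge, we decide complete positivity and find a rational decomposition in polynomial time. On a class of planar graphs of maximum degree four, the decision problem is polynomial-time equivalent to exact second-order cone feasibility, and rational decompositions can require $2^{n^{\Omega(1)}}$ bits. Minimal decompositions become hard earlier: computing the cp-rank is $\mathcal{NP}$-hard for maximum degree three, and also for pentadiagonal matrices. These results give a trichotomy for all graph classes defined by finitely many forbidden 2-connected induced subgraphs.

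**Key words.** completely positive, sparse matrix, cp-rank, second-order cone feasibility

**AMS subject classifications.** 15A23, 15B48, 65F50, 68Q17, 90C22

## 1. Introduction.

A symmetric matrix $A$ is *completely positive* if $A=\sum_{b\in\mathcal B}bb^{\mathsf T}$ for a finite family $\mathcal B$ of nonnegative vectors. The least size of such a family is the *cp-rank* of $A$, and a decomposition of that size is *minimal*. A *rational decomposition* is an expression $A=\sum_j\lambda_jb_jb_j^{\mathsf T}$ in which all $\lambda_j$ and $b_j$ are rational and nonnegative.

Deciding complete positivity is $\mathcal{NP}$-hard [8], but sparsity can help. Dickinson and Dür [7] decide it, and find a minimal decomposition, in a linear number of operations when each component of the graph has at most one cycle. This covers all graphs of maximum degree two and all tridiagonal matrices. We ask for which sparsity patterns these two tasks remain tractable. Inputs are rational, answers are exact, and time is measured in the Turing model. We prove the following.

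(a) For graphs of maximum degree three, and for graphs in which no two triangles share an edge, complete positivity can be decided and a rational decomposition found in polynomial time (Theorem 3.4). Neither the treewidth nor the number of triangles is restricted.

(b) Allowing isolated pairs of triangles with a common edge makes the problem equivalent to exact second-order cone feasibility. This holds even for planar graphs of maximum degree four and bounded integer entries (Theorem 5.1). On these graphs the shortest rational decomposition can have $2^{n^{\Omega(1)}}$ bits (Theorem 5.3). For some fixed bandwidth, detection is at least as hard as the sum-of-square-roots problem (Theorem 5.4).

(c) Computing the cp-rank of a completely positive matrix is $\mathcal{NP}$-hard for maximum degree three (Theorem 6.1) and for pentadiagonal matrices (Theorem 6.2).

Section 7 combines these results into a classification. To our knowledge, neither second-order cone feasibility nor the sum-of-square-roots problem is known to lie in $\mathcal{NP}$; see [1, 12, 16].

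The reason for the change between (a) and (b) is the following. A triangle contributes a piecewise quadratic function with rational pieces to the dual problem, so numerical solutions can be rounded to exact ones. Two triangles with a common edge impose the parallelogram law on the dual variables, and this lets the dual problem perform additions.

**Related work.** Kogan and Berman [14] characterized the graphs on which every nonnegative positive semidefinite matrix is completely positive. Drew, Johnson, and Loewy [10] solved the triangle-free case, and formula (3.1) below extends their criterion. Further special patterns are treated in [2, 21], and sufficient conditions for pentadiagonal matrices are given in [5]. The number of minimal decompositions is studied in [7, 18].

Rational decompositions are known to exist for rational matrices in the interior of the completely positive cone [11], but a matrix with a zero entry is never in that interior. Splitting a matrix along cliques is standard and is used for semidefinite relaxations in [15]. For our graphs it gives a semidefinite program that is easy to solve approximately. Our concern is the exact answer.

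Our reductions use several known devices: repeated squaring by $2\times2$ blocks [17], the passage from feasibility to strict feasibility (see [16, Proposition 1] for general semidefinite programs), circuit simulation [19], and the removal of crossings by three additions [9].

**Notation.** We write $\mathcal S^n$, $\mathcal S^n_+$, $\mathcal N^n$, and $\mathcal C^*$ for the symmetric, positive semidefinite, symmetric nonnegative, and completely positive matrices. The graph $G(A)$ has an edge $ij$ when $i\ne j$ and $A_{ij}\neq0$. The *comparison matrix* of $A\in\mathcal N^n$ is obtained by negating its off-diagonal entries. Vectors and matrices indexed by subsets are padded with zeros when necessary. We let $t_+=\max\{t,0\}$, and $\Delta$ is the standard simplex. Reductions are polynomial-time many-one reductions.

## 2. Splitting the diagonal.

We first recall the triangle-free case.

THEOREM 2.1 (see [10, 4]). *Let $A\in\mathcal N^n$ have a connected triangle-free graph. Then $A\in\mathcal C^*$ if and only if its comparison matrix is positive semidefinite. In that case its cp-rank equals its rank if $G(A)$ is a tree, and equals the number of edges otherwise.*

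Take the smallest equivalence relation on the edges of a graph under which the edges of each triangle are equivalent. The subgraph formed by an equivalence class is a *cluster*. The edges of a clique always lie in one cluster.

A *book* consists of two adjacent *spine* vertices and $k\geq0$ *tips*, each adjacent to exactly the two spine vertices. For $k=0,1,2$ we obtain an edge, a triangle, and a *diamond*. We call a graph *elementary* if each cluster is a book or $K_4$.

The first assertion of the next lemma is a case of [14]. We need its constructive form.

LEMMA 2.2. *Let $X$ be nonnegative and positive semidefinite, with $G(X)$ a subgraph of a book or of $K_4$. Then $X\in\mathcal C^*$. If $X$ is rational, a rational decomposition can be found in polynomial time.*

*Proof.* Zero rows can be ignored. Put $R_k=(Xe_k)(Xe_k)^{\mathsf T}/X_{kk}$. For order at most two, Cholesky elimination gives the result.

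For order three, let the pair $i\neq j$ maximize $\rho_{ij}=X_{ij}/\sqrt{X_{ii}X_{jj}}$, and let $k$ be the third index. Then $\rho_{ij}\geq\rho_{ik}\rho_{jk}$, so $X-R_k$ is nonnegative, and we are back to order two. This uses $\operatorname{rank}X$ vectors, as in [7, Algorithm 2].

For a book with spine $\{1,2\}$, the Schur complement $R=X-\sum_{k\ge3}R_k$ is positive semidefinite and supported on the spine. Let $c_k=(R_k)_{12}$ and $c=\sum_{k\geq3}c_k$. If $c=0$, then $R$ is nonnegative and we are done. Otherwise
$$X=\sum_{k\geq3}\Big(R_k+\frac{c_k}{c}R\Big).$$
Each summand is positive semidefinite and supported on three indices. It is nonnegative because its $(1,2)$ entry is $c_kX_{12}/c$.

For $K_4$, subtract $\theta R_1$ with the largest $\theta\in[0,1]$ that keeps the off-diagonal entries nonnegative. The remainder is positive semidefinite and has an off-diagonal zero, so its graph is a subgraph of a diamond. ∎

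A *splitting problem* consists of a vector $a\in\mathbb R^n$ and a finite family of *pieces*. Each piece $P$ has a set of indices and a symmetric matrix $B_P$ on these indices with zero diagonal. A *solution* is a family of vectors $x^P$ with
$$B_P+\operatorname{Diag}(x^P)\succeq0\quad\text{for all }P,\qquad \sum_{P\ni i}x^P_i\leq a_i\quad\text{for all }i. \tag{2.1}$$
The splitting problem of a matrix $A$ has $a_i=A_{ii}$ and one piece for each cluster. The matrix $B_P$ agrees with $A$ on the edges of that cluster and is zero elsewhere.

LEMMA 2.3. *Let $A\in\mathcal N^n$ have an elementary graph. Then $A\in\mathcal C^*$ if and only if its splitting problem has a solution. If $A$ is rational, a rational solution yields a rational decomposition in polynomial time.*

*Proof.* The support of each vector in a decomposition is a clique. Assign each vector with at least two positive entries to the cluster of that clique, and sum within clusters. This gives a solution. For the converse, apply Lemma 2.2 to each matrix $B_P+\operatorname{Diag}(x^P)$. What remains of $A$ is a nonnegative diagonal matrix. ∎

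For any splitting problem and any $d\in\mathbb R^n_+$, define
$$g_P(d)=\inf\Big\{\sum_{i\in P}x_id_i^2\ \Big|\ B_P+\operatorname{Diag}(x)\succeq0\Big\},\qquad F(d)=\sum_ia_id_i^2-\sum_Pg_P(d).$$
We call $F$ the *test function*. The program defining $g_P$ is strictly feasible and bounded below, so semidefinite duality gives
$$-g_P(d)=\min\{\langle B_P,M\rangle\mid M\succeq0,\ M_{ii}=d_i^2\text{ for }i\in P\}. \tag{2.2}$$

LEMMA 2.4. *A splitting problem has a solution if and only if $F\geq0$ on $\mathbb R^n_+$.*

*Proof.* Let $K_P=\{x\mid B_P+\operatorname{Diag}(x)\succeq0\}$. A solution exists exactly when $a$ lies in $K=\mathbb R^n_++\sum_PK_P$. This set is convex and upward closed. It is also closed, since all the summands are closed subsets of $\mathbb R^n_+$. Hence $a\in K$ if and only if $y^{\mathsf T}a\geq\inf_{x\in K}y^{\mathsf T}x$ for all $y\geq0$. Now put $y_i=d_i^2$. ∎

## 3. Clusters with at most three terminals.

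A *terminal* is a vertex that belongs to more than one cluster. In this section $A\in\mathcal N^n$ is rational, its graph is elementary, and each cluster has at most three terminals.

We first eliminate the other vertices. Let a cluster with matrix $B$ have terminal set $T$ and remaining vertex set $I$. In (2.1) we may take $x_i=a_i$ for $i\in I$. Put $H=B_{II}+\operatorname{Diag}(a_I)$, and let $H^+$ be its pseudoinverse. The semidefinite constraint becomes
$$H\succeq0,\qquad \operatorname{range}B_{IT}\subseteq\operatorname{range}H,\qquad B_{TT}+\operatorname{Diag}(x_T)-B_{TI}H^+B_{IT}\succeq0 .$$
We check the first two conditions by rational linear algebra and reject $A$ if either fails. We then subtract the diagonal of $B_{TI}H^+B_{IT}$ from both $x_T$ and $a_T$.

This leaves an equivalent rational splitting problem whose pieces have order at most three. Their entries may now have either sign. Pieces of order at most one can be discarded.

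Call a piece of order three *positive* if $B_{12}B_{13}B_{23}>0$. For such a piece, define $\beta_i>0$ by
$$\beta_i^2=B_{ij}B_{ik}/B_{jk},$$
where $j,k$ always denote the other two indices. Then $|B_{ij}|=\beta_i\beta_j$. We write $p_i=\beta_id_i$.

LEMMA 3.1. *For a positive piece,*
$$g_P(d)=\sum_ip_i^2-\sum_i(p_i-p_j-p_k)_+^2 .$$
*For every other piece of order at most three, $g_P(d)=2\sum_{i<j}|B_{ij}|d_id_j$.*

*Proof.* Conjugating $B$ by a diagonal sign matrix does not change $g_P$. If the piece is not positive, we can make all its entries nonpositive. The minimum in (2.2) is then attained at $M=dd^{\mathsf T}$.

If it is positive, we can arrange that $B=\beta\beta^{\mathsf T}-\operatorname{Diag}(\beta_i^2)$. Writing $M$ as the Gram matrix of vectors $\xi_i$ of lengths $d_i$ gives
$$\langle B,M\rangle=\Big\|\sum_i\beta_i\xi_i\Big\|^2-\sum_ip_i^2 .$$
The least length of a sum of three vectors of lengths $p_1,p_2,p_3$ is $\max_i(p_i-p_j-p_k)_+$. At most one of these three numbers is positive. ∎

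We may therefore replace each piece that is not positive by one *edge piece* of order two for each of its nonzero entries above the diagonal. This does not change $F$, and solutions of the new problem add up to solutions of the old one. We call the resulting problem *reduced*. Its test function is
$$F(d)=\sum_ic_id_i^2-2\sum_{\text{edge pieces }ij}|B_{ij}|d_id_j+\sum_{P\text{ positive}}\ \sum_{i\in P}(p_i-p_j-p_k)_+^2, \tag{3.1}$$
where $c_i$ is $a_i$ minus the numbers $\beta_i^2$ of the positive pieces containing $i$.

When no two triangles of $G(A)$ share an edge, the splitting problem of $A$ is already in reduced form. In the triangle-free case, (3.1) is the quadratic form of the comparison matrix.

Formula (3.1) defines a continuously differentiable function on $\mathbb R^n$. A *cell* is a subset of $\mathbb R^n_+$ obtained by requiring each form $p_i-p_j-p_k$ to be either nonnegative or nonpositive. The numbers $\beta_i^2$ and $\beta_j/\beta_i$ are rational. Thus each cell is a rational polyhedral cone on which
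$$F(d)=d^{\mathsf T}Qd,\qquad\nabla F(d)=2Qd$$
for an explicit rational matrix $Q$ of polynomial bit length. Let
$$\mu=\min\{F(d)\mid d\geq0,\ \|d\|_2=1\}.$$

LEMMA 3.2. *We can compute a rational $\gamma>0$ of polynomial bit length with the following property. For each cell meeting $\Delta$, the minimum of $F$ on its intersection with $\Delta$ is zero or has absolute value at least $\gamma$. Consequently $\mu=0$ or $|\mu|\geq\gamma$.*

*Proof.* A rational quadratic function attains its minimum over a rational polytope at a rational point of polynomially bounded bit length [20]. This gives $\gamma$, uniformly over the cells. The last assertion follows by homogeneity, since $\|d\|_2\leq1$ on $\Delta$. ∎

The next lemma deals with the boundary case $\mu=0$.

LEMMA 3.3. *Consider a solvable reduced problem. Let $d\geq0$ be a nonzero vector with $F(d)=0$ and with support $S$.*

(a) *We have $\nabla F(d)=0$.*

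(b) *A piece that meets $S$ without being contained in $S$ is positive and has exactly one index outside $S$.*

(c) *For each piece $P$ meeting $S$, put*
$$\widehat x^P_i=\frac{\partial_ig_P(d)}{2d_i}\quad(i\in P\cap S),\qquad \widehat x^P_i=\beta_i^2\quad(i\in P\setminus S).$$
*Then the problem has a solution that takes these values.*

*Proof.* By Lemma 2.4, $d$ minimizes $F$ on the orthant. So $\partial_iF(d)=0$ for $i\in S$, and $\partial_iF(d)\geq0$ for $i\notin S$. For $i\notin S$, formula (3.1) expresses this derivative as a sum of terms $-2|B_{ij}|d_j$ from edge pieces and $-2\beta_i|p_j-p_k|$ from positive pieces. All these terms must vanish. This proves (a) and (b), and shows that $p_j=p_k$ when $i$ is the outside index in (b).

Let $x$ be any solution. Every term in
$$0=F(d)=\sum_i\Big(a_i-\sum_{P\ni i}x^P_i\Big)d_i^2+\sum_P\Big(\sum_{i\in P}x^P_id_i^2-g_P(d)\Big)$$
is nonnegative. Hence, for each $P$, the nonnegative function $u\mapsto\sum_ix_i^Pu_i^2-g_P(u)$ on the orthant vanishes at $d$. Differentiating gives $x_i^P=\widehat x_i^P$ for $i\in P\cap S$.

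In the situation of (b), this says $x^P_j=\beta_j^2$ and $x^P_k=\beta_k^2$. A $2\times2$ principal minor then gives $x_i^P\geq\beta_i^2$. Lowering $x_i^P$ to $\beta_i^2$ leaves a positive semidefinite matrix of rank one, so we still have a solution. ∎

We will approximately solve two semidefinite programs:
$$\min\Big\{a^{\mathsf T}y+\sum_P\langle B_P,M_P\rangle\ \Big|\ y\in\Delta,\ M_P\succeq0,\ (M_P)_{ii}=y_i\Big\}, \tag{3.2}$$
$$\min\Big\{\tau\ \Big|\ B_P+\operatorname{Diag}(x^P)\succeq0,\ \sum_{P\ni i}x_i^P\leq a_i+\tau,\ \tau\leq\tau_0+1\Big\}. \tag{3.3}$$
Program (3.2) has value $\mu$ by (2.2), and $y_i=1/n$, $M_P=I/n$ is a strictly feasible point. For (3.3), take $x_i^P=1+\sum_j|(B_P)_{ij}|$ and choose $\tau=\tau_0$ so that all linear constraints have slack at least one. Its value is $-\mu$ by Lemma 2.4.

Within the affine space defined by its equations, each feasible set lies between two balls about the stated point, with radii of polynomial bit length. Under this hypothesis, the ellipsoid method finds a rational feasible point within $\delta$ of optimal in time polynomial in the input length and $\log(1/\delta)$; see [13] and [6, Theorem 1.1].

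**ALGORITHM 1.** Solving a reduced splitting problem.

**Input:** A reduced problem with rational data.
**Output:** A rational solution, or "no solution."

While indices remain, do the following.

1. Compute $\gamma$, and solve (3.2) to accuracy $\gamma/4$. Let $y$ be the vector found and $v$ the objective value.
2. If $v<0$, output "no solution" and stop.
3. If $v\geq\gamma$, solve (3.3) to accuracy $\gamma/4$, use the resulting $x^P$ for all remaining pieces, and stop.
4. Otherwise, round $\sqrt y/\|\sqrt y\|_1$ to a rational $\widetilde d\in\Delta$ with $F(\widetilde d)<\gamma$. Choose a cell containing $\widetilde d$, with matrix $Q$. By linear programming, find a rational $d\in\Delta$ in this cell with $Qd=0$.
5. Fix the pieces meeting $S=\operatorname{supp}d$ as in Lemma 3.3(c). Subtract their values from $a$, and delete these pieces and the indices in $S$.

THEOREM 3.4. *Let $A\in\mathcal N^n$ be rational, with an elementary graph in which every cluster has at most three terminals. In polynomial time we can decide whether $A\in\mathcal C^*$ and, if so, find a rational decomposition. This applies whenever $G(A)$ has maximum degree at most three, and whenever no two of its triangles share an edge.*

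*Proof.* By Lemma 3.2, steps 2, 3, and 4 correspond to $\mu<0$, $\mu>0$, and $\mu=0$. Step 2 is correct by Lemma 2.4. Step 3 finds a point with $\tau<0$, which gives a solution.

In step 4 we have $F(\sqrt y)\leq v\leq\gamma/4$ and $\|\sqrt y\|_1\geq1$. The function $F$ has a Lipschitz constant on $\Delta$ of polynomial bit length, so polynomial precision suffices for $\widetilde d$. The minimum of $F$ on the intersection of the chosen cell with $\Delta$ lies in $[0,\gamma)$ and is therefore zero. By Lemma 3.3(a), the linear program is feasible. Each of its solutions is a zero of $F$.

By Lemma 3.3(c), the problem remaining after step 5 is solvable, and each of its solutions extends by the fixed values. These values are rational. Every round deletes an index. The surviving entries of $a$ change only by subtraction of numbers $\beta_i^2$ from the original data, so bit lengths stay polynomial. Undoing the initial elimination and applying Lemma 2.3 gives the decomposition.

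If no two triangles share an edge, all clusters are edges or triangles. Suppose instead that the maximum degree is three and two triangles share an edge. The ends of that edge have no further neighbors. The cluster is then either a $K_4$ component or a diamond with at most two terminals. ∎

## 4. Networks.

The smallest cluster excluded from Theorem 3.4 is a diamond with four terminals. We will use it to simulate the following problem.

*Second-order cone feasibility* (SOCF): given rational affine maps $L_j:\mathbb R^m\to\mathcal S^2$, is there an $x$ with $L_j(x)\succeq0$ for all $j$?

This includes linear constraints and Lorentz cones of every dimension. Indeed, $\|u\|\leq t$ holds exactly when there are $s_i$ with $\sum_is_i\leq t$ and $\left(\begin{smallmatrix}s_i&u_i\\u_i&t\end{smallmatrix}\right)\succeq0$.

LEMMA 4.1 (see [3]). *There is a polynomial $q$ with the following property. Let $Z$ be defined by rational equations and weak inequalities of degree at most two and total length $L$.*

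(a) *If $Z$ is nonempty, it has a point of norm less than $2^{2^{q(L)}}$.*

(b) *If $Z$ is compact and a coordinate $t$ is positive on $Z$, then $t>2^{-2^{q(L)}}$ on $Z$.*

Part (b) is the bound in [3] for bounded components, applied after adjoining a variable $u$ with $tu=1$.

A *homogeneous system* has nonnegative variables and three kinds of constraints:

- equalities $y_i=y_j$;
- additions $y_i+y_j=y_k$;
- triangle constraints, requiring $\sqrt{y_i},\sqrt{y_j},\sqrt{y_k}$ to satisfy the three weak triangle inequalities.

A variable may occur more than once in a constraint. The system is *trivial* if its only solution is zero.

LEMMA 4.2. *SOCF reduces to deciding whether a homogeneous system is trivial.*

*Proof.* By Lemma 4.1(a), we can compute a polynomially bounded $r$ such that a feasible instance has a solution with $\|x\|_\infty<2^{2^r}$. If the instance is infeasible, then $t$ is positive on the compact set
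$$\{(x,t)\mid\|x\|_\infty\leq2^{2^r},\ 0\leq t\leq1,\ L_j(x)+tI\succeq0\text{ for all }j\}.$$
Repeated squaring gives this set a short quadratic description. Lemma 4.1(b) thus gives $t>2^{-2^s}$ for a computable, polynomially bounded $s$. So the instance is feasible if and only if the following strict system is solvable:
$$L_j(x)+\varepsilon I\succ0,\qquad-\rho<x_i<\rho,\qquad0<\rho<2^{2^r},\qquad0<\varepsilon<2^{-2^s}.$$

For $u,\alpha>0$, the inequality $\alpha^{2^k}u<1$ is equivalent to the existence of $w_0,\dots,w_k$ with
$$w_0>\alpha u,\qquad\begin{pmatrix}u&w_i\\w_i&w_{i+1}\end{pmatrix}\succ0\quad(0\leq i<k),\qquad w_k<1 .$$
Use this with $\alpha=1/2$ for $\rho$ and with $\alpha=2$ for $\varepsilon$. Multiply all constant terms by a new variable $h>0$, and regard scalar inequalities as multiples of the $2\times2$ identity.

We obtain a rational linear map $\Lambda$ into $(\mathcal S^2)^l$ whose range meets the interior of $(\mathcal S_+^2)^l$ exactly when the instance is feasible. By separation, this happens exactly when
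$$Y\in(\mathcal S^2_+)^l,\qquad\Lambda^*(Y)=0$$
has only the zero solution.

Represent each block $Y$ by the three numbers $Y_{11}$, $Y_{22}$, and $Y_{11}+Y_{22}+2Y_{12}$. The block is positive semidefinite exactly when these numbers are nonnegative and satisfy the triangle constraint. Write each linear equation with nonnegative integer coefficients on both sides, adding a variable to both sides if one side is empty. Evaluate the two sides by doublings and additions, and equate them. All new variables are nonnegative linear combinations of old ones, so triviality is preserved. ∎

A *network* is a graph with vertex-disjoint triangles and diamonds, called *gates*, in which all other edges lie in no triangle. These other edges are called *wires*. We associate vectors with the clusters as follows:
$$\text{wire: }(1,1),\qquad\text{triangle: }(1,1,1),\qquad\text{diamond: }(1,1,1,0)\text{ and }(0,2,1,1).$$
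Here the vertices of each diamond are labeled $1,2,3,4$, with tips $1$ and $4$. The matrix $A_N$ of the network $N$ is the sum of $bb^{\mathsf T}$ over all these vectors.

We call the test function of $A_N$ the *energy* $E$, and we write $y_i=d_i^2$. By (2.2),
$$E=\sum_PE_P,\qquad E_P(d)=\min\Big\{\sum_{b\text{ of }P}\Big\|\sum_ib_i\xi_i\Big\|^2\ \Big|\ \xi_i\in\mathbb R^4,\ \|\xi_i\|=d_i\Big\}. \tag{4.1}$$
A wire has energy $(d_i-d_j)^2$. A triangle has zero energy exactly when its triangle constraint holds. For a diamond, put $u=\xi_2+\xi_3$ and $v=\xi_2$. Its energy is zero exactly when
$$(y_1,y_2,y_3,y_4)=(\|u\|^2,\|v\|^2,\|u-v\|^2,\|u+v\|^2)$$
for some $u,v$. In particular,
$$\text{if }y_3=y_4,\text{ then a diamond has zero energy if and only if }y_1+y_2=y_3. \tag{4.2}$$

Fix an integer $g\geq3$. A network is *$g$-sparse* if it has maximum degree at most four and every cycle of length at most $g$ lies in a gate.

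LEMMA 4.3. *From a homogeneous system we can construct in polynomial time a planar $g$-sparse network with a vertex $o$ of degree one, such that the following hold. If the system is trivial, then $E(d)>0$ for all nonzero $d\geq0$. Otherwise $E$ has a zero with $d_o>0$.*

*Proof.* Using additions, introduce a variable equal to the sum of all variables, and a copy $o$ of it. Form a multigraph with a node for each variable, addition, and triangle constraint. Join each constraint node to its three variable occurrences, and represent equalities by edges. Draw this multigraph with polynomially many crossings.

At a crossing, introduce variables $x,x'$ on the two halves of one edge and $z,z'$ on the two halves of the other. Add a variable $s$ and the constraints
$$x+z=s,\qquad x+z'=s,\qquad x'+z'=s.$$
These say precisely that $x=x'$, $z=z'$, and $s=x+z$. They can be drawn without crossings, with $s$ in the center and the additions in three of the four sectors.

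Replace each variable node by a tree of maximum degree three, respecting the drawing. Replace each triangle node by a triangle gate. Replace each addition node by a diamond whose vertices $1,2$ receive the edges of the summands, and join its vertices $3,4$ to a new vertex that receives the edge of the sum. This preserves planarity, since the outer cycle of the diamond is $1,2,4,3$. Finally, subdivide every edge outside the gates $g$ times.

Each gate vertex meets one wire, so the network is $g$-sparse. By (4.1) and (4.2), the zeros of $E$ correspond bijectively to the solutions of the system. ∎

The matrix $A_N$ is completely positive in both cases. To distinguish the cases, we would like to subtract a doubly exponentially small number from its $(o,o)$ entry. That number is too long to write down, so we build a network with the same effect.

An *attenuator* consists of one diamond gate, a path of wires from its vertex $1$ to an *input* vertex, and a tree of wires whose leaves are $2,3,4$ and an *output* vertex. The tree has maximum degree three. We fix one planar $g$-sparse attenuator, and write $z$ and $w$ for the values of $y$ at its input and output.

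LEMMA 4.4. *The energy of the attenuator has the following properties.*

(a) *For all $z\geq0$ and $w>0$, the other coordinates can be chosen so that $E\leq z^2/(2w)$.*

(b) *There is an integer $C\geq1$, depending only on $g$, such that $E(d)\geq tz-Ct^2w$ for all $d\geq0$ and all $t\in[0,1/C]$.*

*Proof.* For (a), put $y=z$ on the input path, $y_3=y_4=w+z$, and $y=w$ elsewhere. By (4.2), only two wires contribute, and
$$E=2(\sqrt{w+z}-\sqrt w)^2\leq z^2/(2w).$$

For (b), all implied constants depend only on $g$. Each wire satisfies $|d_i-d_j|\leq\sqrt E$. Hence $d_1=\sqrt z+O(\sqrt E)$, and $d_2,d_3,d_4$ all equal $\sqrt w+O(\sqrt E)$. Choose optimal vectors in (4.1), and define $u,v$ as before. Then $\|u\|=\sqrt z+O(\sqrt E)$, while $\|v\|$, $\|u-v\|$, and $\|u+v\|$ all equal $\sqrt w+O(\sqrt E)$. The parallelogram law gives
$$2\|u\|^2=\|u+v\|^2+\|u-v\|^2-2\|v\|^2=O(\sqrt{wE}+E).$$
Thus $z\leq C_1(\sqrt{wE}+E)$ for a constant $C_1$. If $0\leq t\leq1/(2C_1)$, then
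$$tz\leq\tfrac12E+\tfrac12C_1^2t^2w+\tfrac12E .$$
Take any integer $C\geq\max\{1,2C_1,C_1^2/2\}$. ∎

Let $N_0$ be a network with energy $E_0$ and a vertex $o$ of degree one. Apply Lemma 4.1(b) to the vectors in (4.1), normalized by $\sum_iy_i=1$, with an extra coordinate equal to the total objective. We obtain a computable, polynomially bounded $k\geq1$ such that
$$E_0>0\text{ on }\mathbb R^n_+\setminus\{0\}\quad\Longrightarrow\quad E_0(d)\geq2^{-2^k}\|d\|^2\text{ for all }d\geq 0. \tag{4.3}$$
Attach a chain of $k$ attenuators, the $i$th having input $v_{i-1}$ and output $v_i$, where $v_k=o$. Call the resulting network $N$, and put
$$A=A_N-\frac1{4C}\,e_{v_0}e_{v_0}^{\mathsf T}. \tag{4.4}$$
This matrix is nonnegative, and $4CA$ is integral.

LEMMA 4.5. *The matrix (4.4) has the following properties.*

(a) *If $E_0(d)>0$ for all nonzero $d\geq0$, then $A$ has a rational decomposition.*

(b) *In any decomposition of $A$, the terms supported in $N_0$ sum to $A_{N_0}-\theta e_oe_o^{\mathsf T}$, where $\theta>0$ and $\theta d_o^2\leq E_0(d)$ for all $d\geq0$. In particular, $A\notin\mathcal C^*$ if $E_0$ has a zero with $d_o>0$.*

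*Proof.* Write $w_i=y_{v_i}$, and let $E$ be the energy of $N$.

For (a), put $t_i=2^{-2^i}/C$, so that $t_i=Ct_{i-1}^2$. Lemma 4.4(b) and (4.3) give
$$E-t_0w_0\geq E_0+\sum_{i=1}^k(t_{i-1}w_{i-1}-t_iw_i)-t_0w_0=E_0-t_kw_k\geq0.$$
The test function of $A$ is therefore $F=E-t_0w_0/2\geq E/2$.

If $E(d)=0$, then $d$ vanishes on $N_0$. An attenuator with zero output and zero energy has all coordinates zero by (4.2), so $d=0$. Hence $F(d)\geq\mu\|d\|^2$ for some $\mu>0$. By Lemma 2.4, the splitting problem has a solution with slack at least $\mu$ at every index. Rounding its coordinates slightly upward gives a rational solution, and Lemma 2.3 applies.

For (b), the vertex $o$ separates $N_0$ from the chain. The terms supported in $N_0$ thus have the stated sum for some real $\theta$, and Lemmas 2.3 and 2.4 give $E_0(d)\geq\theta d_o^2$.

The remaining terms sum to a completely positive matrix with test function
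$$E_{\rm chain}-s_0w_0+\theta w_k,\qquad s_0=1/(4C).$$
Put $s_i=s_{i-1}^2/2$, $w_k=1$, and $w_{i-1}=s_{i-1}w_i$. By Lemma 4.4(a), the $i$th attenuator can be given energy at most
$$s_{i-1}^2w_i/2=s_{i-1}w_{i-1}-s_iw_i.$$
The test function is then at most $\theta-s_k$. Hence $\theta\geq s_k>0$. ∎

*Remark* 4.6. We can turn every diamond gate into $K_4$ by giving it the third vector $(1,3,2,1)$, the sum of its two vectors. This does not decrease its energy or change its zeros. Lemmas 4.3–4.5 remain valid, including the degree bound, except that planarity is lost.

## 5. Hardness of detection.

We can now identify the complexity of the first case beyond Theorem 3.4.

THEOREM 5.1. *For each $g\geq3$ there is a constant $c_g$ such that the following problems reduce to one another:*

(a) *SOCF;*

(b) *deciding complete positivity of rational matrices all of whose clusters are books;*

(c) *deciding complete positivity of matrices with entries in $\{0,1,\dots,c_g\}$ whose graph is a planar $g$-sparse network.*

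*Proof.* To reduce (a) to (c), apply Lemmas 4.2, 4.3, and 4.5 and output $4CA$. Attaching the chain preserves planarity and $g$-sparsity. The entries are bounded because the degree is bounded.

Problem (c) is a special case of (b).

To reduce (b) to (a), check nonnegativity and use Lemma 2.3. For a book with spine $\{1,2\}$ and a tip $k$, put $u_k=(B_{1k},B_{2k})^{\mathsf T}\neq0$. By taking a Schur complement, $B+\operatorname{Diag}(x)\succeq0$ holds exactly when there are numbers $r_k$ with
$$\begin{pmatrix}r_k&1\\1&x_k\end{pmatrix}\succeq0\text{ for all tips }k,\qquad\begin{pmatrix}x_1&B_{12}\\B_{12}&x_2\end{pmatrix}-\sum_kr_ku_ku_k^{\mathsf T}\succeq0.$$
Thus (2.1) is an instance of SOCF. ∎

The problem PosSLP [1] asks whether the integer computed from $0$ and $1$ by a circuit with operations $+,-,\times$ is positive.

COROLLARY 5.2. *PosSLP reduces to the problem in Theorem 5.1(c).*

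*Proof.* We follow Tarasov and Vyalyi [19], checking that $2\times2$ blocks suffice. The identity
$$(a-b)(c-d)=\tfrac12(a+c)^2+\tfrac12(b+d)^2-\tfrac12(a+d)^2-\tfrac12(b+c)^2$$
lets us write the output as $p-q$, where $p$ and $q$ are computed from $0,1$ by additions and the map $v\mapsto v^2/2$.

Each of $p,q$ is the minimum of its output variable when every variable is required to be at least the value of its defining expression. These programs have $2\times2$ blocks and are strictly feasible. Their duals also have $2\times2$ blocks and attain the same values. Thus $p-q\geq1$ exactly when some dual feasible value for $p$ exceeds some primal feasible value for $q$ by at least one. This is an instance of SOCF. ∎

The decomposition statement of Theorem 3.4 fails for degree four without any complexity assumption.

THEOREM 5.3. *Fix $g\geq3$. For each $m\geq1$ there is a matrix as in Theorem 5.1(c), of order polynomial in $m$, that has rational decompositions, all of which have bit length $\Omega(2^m)$.*

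*Proof.* Consider nonnegative variables satisfying
$$w_0+w_0=h,\qquad\begin{pmatrix}h&w_i\\w_i&w_{i+1}\end{pmatrix}\succeq0\quad(0\leq i<m),\qquad h+w_m=h',\qquad h=h'.$$
Encode this as a homogeneous system, representing the blocks as in Lemma 4.2. It is trivial, because $w_m=0$ forces $w_{m-1}=\dots=w_0=h=0$. Construct $N_0$ by Lemma 4.3 and $A$ by (4.4). By Lemma 4.5(a), $A$ has a rational decomposition.

The values $h=1$, $w_i=2^{-2^i}$, $h'=1+w_m$ violate only the last equality. They extend to $N_0$ with $d_o\geq1$ and with only one wire of nonzero energy, so
$$E_0(d)=(\sqrt{1+w_m}-1)^2\leq2^{-2^m}.$$
For any rational decomposition, the number $\theta$ in Lemma 4.5(b) is rational and lies in $(0,2^{-2^m}]$. Its denominator has at least $2^m$ bits. Since $\theta$ is an integer minus a sum of terms $\lambda_j(b_j)_o^2$, the decomposition has length $\Omega(2^m)$. The same holds for $4CA$. ∎

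The *sum-of-square-roots problem* asks whether $\sum_i\sqrt{a_i}\geq K$ for given positive integers $a_i$ and $K$.

THEOREM 5.4. *There is a constant $b$ such that the sum-of-square-roots problem reduces to deciding complete positivity of matrices with bounded integer entries and with $A_{ij}=0$ for $|i-j|>b$.*

*Proof.* If every $a_i$ is a square, we answer directly. Otherwise the sum is irrational, and the question is whether it exceeds $K$. Adapting the usual conic description of square roots (see [12]), consider nonnegative variables with
$$\begin{pmatrix}p_i&h\\h&q_i\end{pmatrix}\succeq0\quad\text{for all }i,\qquad s+\sum_i(p_i+a_iq_i)=2Kh.$$
A nonzero solution has $h>0$. The minimum of $p_i+a_iq_i$ is $2h\sqrt{a_i}$, so the system is trivial exactly when $\sum_i\sqrt{a_i}>K$.

Encode it as a homogeneous system, treating the indices $i$ one at a time, keeping a running sum, and multiplying by integers with the binary Horner scheme. List the constraints in this order. At each step only a bounded number of variables are between their first and last uses.

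Build a network with one layer per step. A layer contains a vertex for each such variable and the gate or wire of that step, connected as in Lemma 4.3 but without removing crossings. Join consecutive copies of each variable, and subdivide all wires. Keep $h$ until the last layer and attach $o$ to its last copy.

Layers have bounded size, and edges join only equal or consecutive layers. The attenuator chain continues this layering. Numbering the vertices by layers gives bounded bandwidth, and Lemma 4.5 completes the proof. ∎

## 6. Minimal decompositions.

For the graphs in [7], a minimal decomposition is as easy to find as an arbitrary one. We now show that minimality becomes hard within the class of Theorem 3.4.

THEOREM 6.1. *Fix $g\geq3$. Computing the cp-rank is $\mathcal{NP}$-hard for rational completely positive matrices whose graph is a $g$-sparse network of maximum degree three with only triangle gates.*

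*Proof.* Take an instance of Set Cover with $m$ elements, each contained in some set. Let $\kappa$ be the minimum size of a cover. Form a directed graph with a root, a node for each set, and a node for each element. There is an arc from the root to every set and from every set to each of its elements.

Replace each node by a long cycle and each arc by a triangle. Join two vertices of the triangle to the cycle of the tail, and the third to the cycle of the head. Use paths of more than $g$ wires that end at distinct cycle vertices. This gives a network $N$ of the required kind, with $n$ vertices, $\ell$ wires, and $t$ triangles. Let $H_v$ be the connected component of the wires that contains the cycle of node $v$.

Put $\varepsilon=1/(72mn)$ and $A=A_N+\operatorname{Diag}(\delta)$. Here $\delta=1$ on $H_{\rm root}$, $\delta=-\varepsilon$ at one cycle vertex of each element, and $\delta=0$ elsewhere. We claim that
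$$\operatorname{cp-rank}(A)=\ell+t+m+\kappa. \tag{6.1}$$

*Lower bound.* A decomposition needs a vector for each wire. For each triangle it needs at least one vector supported on two or three of its vertices. Call an arc *open* if its triangle has more than one such vector.

For an arc that is not open, the unique vector must be $(1,1,1)$. Removing these terms leaves the completely positive matrix $A_{N'}+\operatorname{Diag}(\delta)$, where $N'$ retains the wires and the open triangles.

Suppose an element cannot be reached from the root along open arcs. Let $U$ consist of this element and all nodes from which it can be reached along open arcs. Let $d$ be the indicator vector of $\bigcup_{v\in U}H_v$. Every wire has zero energy. Every open triangle has values $(0,0,0)$, $(1,1,0)$, or $(1,1,1)$, and so also has zero energy. The test function equals $-\varepsilon$, contradicting Lemmas 2.3 and 2.4.

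Hence every element is reachable. At least $m$ open arcs enter elements, and at least $\kappa$ leave the root.

*Upper bound.* Choose a minimum cover, and assign each element to a chosen set containing it. Let $J$ be the $3\times3$ all-ones matrix. Give each triangle the matrix
$$X(f)=J+\operatorname{Diag}(3f,3f,-f),$$
with the head in the third position. Take $f=2\varepsilon$ on the $m$ assignment arcs, $f=24m\varepsilon$ on the $\kappa$ arcs from the root to the cover, and $f=0$ elsewhere. These matrices are nonnegative. They are positive semidefinite because $f\leq1/3$ and $\det X(f)=3f^2(1-3f)$, and the leading $2\times2$ block is positive definite for $f>0$.

Subtracting them from $A$ leaves a direct sum of nonnegative matrices $A_v$ with graphs $H_v$. The comparison matrix of $A_v$ is $L+\operatorname{Diag}(s)$, where $L$ is the Laplacian of $H_v$. For the root and the unchosen sets we have $s\geq0$.

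For every other node, $s$ has one positive entry $s_i=\sigma\leq1/n$, and its negative entries have total absolute value at most $\sigma/2$. Here $\sigma=2\varepsilon$ for an element and $\sigma=24m\varepsilon$ for a chosen set. For any real vector $x$ and any vertex $j$, the Cauchy–Schwarz inequality along a path gives
$$x_j^2\leq2x_i^2+2n\,x^{\mathsf T}Lx.$$
The negative diagonal terms therefore have total size at most $\sigma x_i^2+x^{\mathsf T}Lx$, and $L+\operatorname{Diag}(s)\succeq0$.

Finally, for each triangle with $f>0$, lower the third diagonal entry of $X(f)$ until the matrix is singular, and add the difference to the corresponding $A_v$. By the proof of Lemma 2.2, each of these $m+\kappa$ triangles needs at most two vectors. The other triangles need one. By Theorem 2.1, the matrices $A_v$ together need $\ell$ vectors. This proves that $A\in\mathcal C^*$ and establishes (6.1). ∎

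We next pass from tridiagonal to pentadiagonal matrices. The matrices in [7, section 8] have one, two, or infinitely many minimal decompositions. With one more pair of diagonals, minimal decompositions can encode the solutions of Partition.

THEOREM 6.2. *Given positive integers $\alpha_1,\dots,\alpha_m$, let $\nu$ be the number of choices of signs with $\sum_i\pm\alpha_i=0$. In polynomial time we can construct a rational pentadiagonal $A\in\mathcal C^*$ that has cp-rank at least $8(2m-1)$ and exactly $2^{m-1}\nu$ decompositions of that size, up to order. In particular, computing the cp-rank of pentadiagonal completely positive matrices is $\mathcal{NP}$-hard.*

*Proof.* Put $K=2+\max_i\alpha_i$. For $0\leq\alpha\leq K-2$, let $p=K+\alpha$ and $q=K-\alpha$. Define $H=H(\alpha)\in\mathcal N^8$ by the following entries, all others on or above the diagonal being zero:
$$\begin{gathered}
H_{11}=H_{88}=\tfrac1{p-1}+\tfrac1{q-1},\quad H_{22}=H_{77}=\tfrac q{q-1},\quad H_{33}=H_{66}=\tfrac p{p-1},\quad H_{44}=H_{55}=50,\\
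H_{12}=H_{78}=\tfrac1{q-1},\quad H_{13}=H_{68}=\tfrac1{p-1},\quad H_{24}=H_{57}=3,\\
H_{34}=H_{56}=5,\quad H_{35}=H_{46}=4,\quad H_{45}=40 .
\end{gathered}$$
The maximal cliques are the edges $12,13,24,57,68,78$ and the triangles $345,456$. Each contains an edge that lies in no other maximal clique, so at least eight vectors are needed. If there are exactly eight, their supports are these cliques, because the edges $34,35,46,56$ must all be covered.

We determine all such families of eight vectors that reproduce $H$ apart from the entries $(1,1)$ and $(8,8)$. The off-diagonal entries force the triangle vectors to be
$$\frac{\big(1,\ 5(1+\sigma),\ 4(1+\sigma)\big)}{\sqrt{1+\sigma}},\qquad\frac{\big(4(1-\sigma),\ 5(1-\sigma),\ 1\big)}{\sqrt{1-\sigma}}$$
for some $|\sigma|<1$. They leave $9(1-\sigma)$ of $H_{44}$, so the vector on edge $24$ uses $1/(1-\sigma)$ of $H_{22}$. The amounts left at indices $2$ and $3$ are
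$$\frac{1-q\sigma}{(q-1)(1-\sigma)},\qquad\frac{1+p\sigma}{(p-1)(1+\sigma)}.$$
These must be positive, and they determine the vectors on $12$ and $13$. The total used at index $1$ is
$$\frac{1-\sigma}{(q-1)(1-q\sigma)}+\frac{1+\sigma}{(p-1)(1+p\sigma)}=H_{11}+\varphi(\sigma),\qquad\varphi(\sigma)=\frac{2K\sigma^2}{(1+p\sigma)(1-q\sigma)}.$$
By symmetry, the total at index $8$ is $H_{88}+\varphi(-\sigma)$. Thus the families correspond bijectively to the values $|\sigma|<1/p$. We call $\varphi(\sigma)$ and $\varphi(-\sigma)$ the *left* and *right excess*. Taking $\sigma=0$ shows that $H\in\mathcal C^*$.

Define the decreasing function $\psi(s)=2K/(s^2-K^2)$ for $s>K$. For $\sigma\neq0$, the two excesses are $\psi(|1/\sigma+\alpha|)$ and $\psi(|1/\sigma-\alpha|)$. This has two consequences.

(i) If $s-2\alpha>K$, exactly two families have left excess $\psi(s)$. They have $1/\sigma=\pm s-\alpha$, and their right excesses are $\psi(s-2\alpha)$ and $\psi(s+2\alpha)$.

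(ii) If $\alpha=0$, each positive left excess occurs for exactly two families, and the right excess equals it.

Now add the $2m-1$ blocks
$$H(\alpha_1),\ H(0),\ H(\alpha_2),\ H(0),\ \dots,\ H(\alpha_m)$$
along the diagonal, identifying the last index of each with the first index of the next. Add $1$ to every shared diagonal entry. Add $\psi(s_0)$ to the first and last diagonal entries, where $s_0=K+1+2\sum_i\alpha_i$. The resulting matrix $A$ is pentadiagonal and completely positive.

Its maximal cliques are those of the blocks, so its cp-rank is at least $8(2m-1)$. A decomposition of that size is a choice of one family per block such that the two excesses at each shared index sum to $1$ and both end excesses equal $\psi(s_0)$.

Every number $s=s_0\pm2\alpha_1\pm\dots\pm2\alpha_i$ is at least $K+1$, so $0<\psi(s)<1$. By (i), the block $H(\alpha_i)$ changes $\psi(s)$ into $\psi(s\pm2\alpha_i)$. By (ii), each block $H(0)$ passes the preceding right excess on to the next block, in exactly two ways. The final condition is $\sum_i\pm\alpha_i=0$. This gives the count. ∎

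## 7. Classification of sparsity patterns.

Apart from their gates, the hard instances in section 5 and Theorem 6.1 have no short cycles. This gives the following trichotomy, whose first case is the known Theorem 2.1.

THEOREM 7.1. *Let $\mathcal F$ be a finite set of 2-connected graphs, each with at least three vertices. Let $\mathcal G$ be the class of graphs with no induced subgraph in $\mathcal F$. For rational matrices with graph in $\mathcal G$, exactly one of the following cases applies.*

(a) *The triangle is not in $\mathcal G$. Then complete positivity and the cp-rank can be determined in polynomial time.*

(b) *The triangle is in $\mathcal G$, but the diamond and $K_4$ are not. Then complete positivity can be decided, and a rational decomposition found, in polynomial time. Computing the cp-rank is $\mathcal{NP}$-hard.*

(c) *The diamond or $K_4$ is in $\mathcal G$. Then SOCF reduces to deciding complete positivity, rational decompositions can require $2^{n^{\Omega(1)}}$ bits, and computing the cp-rank is $\mathcal{NP}$-hard.*

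*Proof.* Part (a) follows by applying Theorem 2.1 to each component. Two triangles with a common edge induce a diamond or $K_4$, so Theorem 3.4 gives the algorithm in (b).

Choose $g\geq3$ at least as large as the order of every member of $\mathcal F$. Any two edges of a 2-connected graph lie on a common cycle. Hence a 2-connected subgraph with at most $g$ vertices in a $g$-sparse network lies within one gate. Such a network therefore belongs to $\mathcal G$ whenever its gates do. The remaining assertions follow from Theorems 5.1, 5.3, and 6.1, using Remark 4.6 if the diamond is not in $\mathcal G$. ∎

Table 7.1 lists the consequences for degree and bandwidth. We have not settled exact detection for pentadiagonal matrices. We also do not know whether the polynomial running time in Theorem 3.4 can be replaced by a linear number of arithmetic operations.

TABLE 7.1. *Exact complexity for sparse rational matrices. "Linear" counts operations as in [7].*

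| Pattern | Complete positivity | cp-rank |
|---|---|---|
| Maximum degree 2 | linear [7] | linear [7] |
| Maximum degree 3 | polynomial | $\mathcal{NP}$-hard |
| Maximum degree 4 | SOCF-hard | $\mathcal{NP}$-hard |
| Tridiagonal | linear [7] | linear [7] |
| Pentadiagonal | not settled here | $\mathcal{NP}$-hard |
| Sufficiently large fixed bandwidth | sum-of-square-roots-hard | $\mathcal{NP}$-hard |
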